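# The Price of Semantics: Treewidth Lower Bounds in Bayesian Network Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tables built by variable elimination, join tree propagation and arc reversal consist of probabilities, possibly interventional, or ratios of them. We ask how fast exact inference can be if it retains such semantics. Call a computation *$r$-semantic* if the numbers handled by each step are determined by $r$ tables of such probabilities. A step may apply any function, including subtraction and division. It is charged the number of configurations over which its tables range, which is one for a step on individual probabilities. Let $k$ be the treewidth of the part of the network relevant to the query, and let the variables in that part have at least $d$ values and at most $\Delta$ children. We prove, with no complexity assumption, that every $r$-semantic computation that is correct for all positive parameters costs at least $(d/(27r^2\Delta^2))^{k+1}$. Thus, on every fixed graph, variable elimination has the optimal exponent in $d$ among these computations. For fixed $r$, we also obtain $2^{\Omega(k/\mathrm{polylog}\,k)}$ with any number of children once $d$ exceeds a constant, and $2^{\Omega(n)}$ for a family of networks on $n$ binary variables. For arithmetic on products and ratios of probabilities, the bounds hold for almost all parameters even if the computation is chosen after seeing them.

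## 1 Introduction

In [25], Zhang and Poole computed posterior probabilities by summing out one variable at a time. Koller and Friedman [12] later asked what the tables produced along the way mean. Butz, Yan and Madsen [3] responded with a d-separation test that decides, for almost all parameters, whether such a table is a conditional distribution of the network. Tables that fail the test still have a reading, as distributions under an intervention. The classical exact algorithms therefore share two traits: their intermediate results have semantics, and their cost is exponential in treewidth.

It is natural to ask whether the first trait forces the second. There are many more ways of passing from probabilities to probabilities than these algorithms use. One can subtract, divide, solve small systems of equations, or follow a different elimination ordering for each configuration. Unconditional lower bounds for monotone circuits do not cover such algorithms.

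In this paper, we show that semantics forces the exponential cost on every graph, provided the domains are large enough. We place no restriction on the operation that a step performs. We require that its operands and results be determined by a bounded number of probability tables, and we charge for the range of those tables. For a fixed graph and query whose relevant variables have $d$ values, the least cost is then $\Theta(d^{k+1})$, where $k$ is the treewidth of the relevant part. We also give bounds for constant domain sizes, for a family of binary networks, and for arithmetic computations that depend on the parameters.

The proof uses networks that differ from a fixed network by one sign, which changes the answer to the query. For each step of a cheap computation, the sign can be placed where that step does not notice it.

## 2 Inference

Let $U$ be a set of $n$ variables, each with a finite domain of at least two values. For $X\subseteq U$, $dom(X)$ is the set of configurations of $X$, with $|dom(\emptyset)|=1$. We write $XY$ for $X\cup Y$. A *Bayesian network* $(B,C)$ consists of a directed acyclic graph $B$ on $U$ and a set $C=\{\theta_v\}$ of conditional probability tables (CPTs). The CPT $\theta_v$ is a function on the *family* of $v$, namely $v$ and its parents. We fix $B$ and the domains, and let $\mathcal C$ be the set of all choices of strictly positive CPTs.

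A *term* $\gamma$ consists of disjoint sets $X,Y\subseteq U$ and configurations $x,y$ of them. We say that $\gamma$ *fixes* the variables in $XY$. Its value is the interventional probability [18]

$$\gamma(C)\;=\;p(x\mid do(y))\;=\;\sum_{u}\ \prod_{v\notin Y}\theta_v(u), \tag{1}$$

where $u$ ranges over the configurations of $U$ that agree with $x$ and $y$. Taking $Y=\emptyset$ gives $p(x)$, so a conditional probability is a ratio of two terms.

For $J\subseteq U$, a *slice on $J$* is the set of terms obtained from one term by varying, in all possible ways, the values that it gives to variables in $J$. It is a probability table in which the variables outside $J$ have been instantiated. A slice on $\emptyset$ is a single term.

*Variable elimination* (VE) repeatedly multiplies the tables that mention a variable and sums that variable out. Each table that it builds has the form $\sum_S\prod_{v\in W}\theta_v$ with $S\subseteq W$, restricted to the evidence [3]. The following reading of these tables is standard; see [18,22].

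**Lemma 1.** *Let $S\subseteq W\subseteq U$, and let $Y$ be the set of parents of $W$ that lie outside $W$. The entries of $\sum_S\prod_{v\in W}\theta_v$ are the values $p(x\mid do(y))$ with $X=W-S$.*

*Proof.* A variable outside $WY$ has no child in $W$. Sum these variables out of (1) in reverse topological order. The CPTs of $Y$ are absent, so each variable occurs only in its own CPT when its turn comes, and it contributes a factor 1. ∎

A *query* is a probability $p(q\mid e)$, where $q\in dom(Q)$, $e\in dom(E)$, $Q\neq\emptyset$ and $Q\cap E=\emptyset$. Let $A$ consist of $QE$ and its ancestors. The *moral graph* on $A$ joins two variables if both lie in the family of some member of $A$. Delete $QE$ from this graph and keep the components that had a neighbour in $Q$. We call the result the *relevant graph* $G$. By the moralization criterion [15], its vertices are the variables of $A-QE$ that are not d-separated from $Q$ by $E$. Throughout, $G$ is assumed non-empty and $k$ is its treewidth.

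For example, the *triangle network* has three roots with $d$ values each and one binary child for each pair of roots. If the query is the probability that all three children equal 1, then $G$ is a triangle and $k=2$.

## 3 Understanding the Cost of Semantics

We first review what is known about the necessity of treewidth.

Chandrasekaran et al. [5] and Kwisthout et al. [14] show that large treewidth makes inference hard, under complexity assumptions. Marx [16] rules out the exponent $o(k/\log k)$ for constraint satisfaction, assuming the exponential time hypothesis. These results concern unrestricted algorithms, but they are conditional and do not determine the exponent.

Unconditional results restrict the algorithm. Following Jerrum and Snir [11], Komarath et al. [13] prove that monotone circuits for the homomorphism polynomial of a fixed graph of treewidth $k$ have optimal size $\Theta(d^{k+1})$. Pursuit games give bounds for union-product circuits [26], and there are bounds for circuits that respect symmetries of their input [7]. Monotonicity is a serious restriction, since subtraction [24] and division [8] can each save an exponential factor.

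We leave the operations free and restrict the meaning of the stored numbers instead.

A *computation* is a finite sequence of steps acting on *cells*. Initially each CPT entry occupies an *input cell*. A step reads some filled cells and fills finitely many new ones, each with a fixed real function of the numbers read. These functions need not be continuous or computable. Each cell $g$ thus has a value $g(C)$. The computation *answers* the query if some cell filled by a step equals $p(q\mid e)$ for every $C\in\mathcal C$.

**Definition 1.** Let $r\geq1$ be an integer. A computation is *$r$-semantic* if its cells have labels and its steps have scopes as follows.

- **(S1)** The *label* $L(g)$ is a set of terms that determines $g$. That is, $g(C)=g(C')$ whenever $\gamma(C)=\gamma(C')$ for all $\gamma\in L(g)$. The input cell holding $\theta_v(a\mid\pi)$ is labelled by the single term $p(a\mid do(\pi))$.
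- **(S2)** The *scope* of a step is a set $J\subseteq U$ such that the labels of all cells read or filled by the step lie in the union of $r$ slices on $J$.

A step with scope $J$ *costs* $|dom(J)|$. The cost of the computation is the sum of the costs of its steps.

For example, any binary operation whose operands and result are conditional probabilities is a step of cost 1 with $r=6$. This holds however many variables those probabilities fix. Summing a variable $v$ out of a single row of a table costs $|dom(v)|$. If each step reads or fills at least $|dom(J)|$ cells, as in these examples, the cost is at most the number of memory accesses.

Hugin propagation [10] and arc reversal [20] are 6-semantic. Each of their elementary operations involves at most three tables, and each table is a slice or a ratio of two slices. VE gives the following upper bound.

**Lemma 2.** *If each variable of $G$ has at most $d$ values, then a 3-semantic computation answers the query at cost $O(n\,|dom(Q)|\,d^{k+1})$. If $E=\emptyset$, cost $O(nd^{k+1})$ suffices.*

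*Proof.* Let $W$ consist of the variables of $A$ whose families meet $Q$ or $G$. Their CPTs mention only variables in $G$ and $QE$. The other CPTs of $A$ mention no variable in $G$ or $Q$. Hence $p(Q,e)$ is proportional to the table obtained from the CPTs of $W$ by setting $E=e$, multiplying, and summing out $G$.

Compute this table by VE along an ordering of width $k$, multiplying two tables at a time, and then normalize it. There are $O(n)$ operations. By Lemma 1, each involves at most three slices, on a scope with at most $|dom(Q)|d^{k+1}$ configurations. If $E=\emptyset$, then $W=A$ and no normalization is needed, so we can set $Q=q$ at the outset. ∎

## 4 Twisted CPTs

We now construct networks containing a sign that can be moved but not removed. This idea goes back to Tseitin [23] and to Cai, Fürer and Immerman [4]. Atserias et al. [1] combined it with treewidth duality. Our use of a few random values in a large domain resembles the random restrictions in [2]. Here, however, we cannot restrict by setting parameters to zero, because a step may divide. All CPTs must remain positive and normalized, and the required probabilities must be preserved exactly.

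A *wiring* consists of a non-empty collection of disjoint non-empty subsets of $U-QE$, called *links*, and a set $\Phi(w)\subseteq U$ for each link $w$. Each $\Phi(w)$ has at least two members, and the family of each member contains $w$. Put $F=\bigcup_w\Phi(w)$. The *link graph* $H$ joins distinct links $w,w'$ when $\Phi(w)\cap\Phi(w')\neq\emptyset$. We require:

- **(W1)** $H$ is connected.
- **(W2)** If $f\in F-QE$, then $\{f\}$ is a link and $f\in\Phi(\{f\})$.
- **(W3)** The family of some $f_Q\in F$ contains a variable $v_Q\in Q$.

For a term $\gamma$, let $D_\gamma(w)$ be the set of configurations of $w$ that agree with $\gamma$.

A *gadget* for $w$ has two parts. The first is a non-random rule saying which terms *cut* $w$. The rule depends only on which variables of $w$ the term fixes. A term fixing all of them cuts $w$, and a term fixing none does not. The second part is a random family of functions $z_{w,f}:dom(w)\to[-1,1]$, for $f\in\Phi(w)$. We call $w$ *silent* for $\gamma$ if all these functions vanish on $D_\gamma(w)$. The gadget has *leak* $\rho$ if the following hold, the first two for every outcome.

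- **(G1)** If $\gamma$ does not cut $w$ and $\emptyset\neq S\subsetneq\Phi(w)$, then $\sum_{a\in D_\gamma(w)}\prod_{f\in S}z_{w,f}(a)=0$.
- **(G2)** $\sum_{a\in dom(w)}\prod_{f\in\Phi(w)}z_{w,f}(a)\neq0$.
- **(G3)** If $\gamma$ cuts $w$, then $w$ is silent for $\gamma$ with probability at least $1-\rho$.

Wirings and gadgets are constructed in Section 6. Until then, fix a wiring and independent gadgets of leak $\rho$ for its links.

For $v\in QE$, define a *marker* $m_v$ on $dom(v)$. It is $1$ at the value given to $v$ by $(q,e)$, it is $-1$ at one other value, and it is $0$ elsewhere. For $f\in F$, let $t_f$ be the product of

$$\tfrac12\prod_{w:\,f\in\Phi(w)}z_{w,f}$$

with $m_f$ if $f\in QE$, and also with $m_{v_Q}$ if $f=f_Q$ and $v_Q\notin F$. Then $t_f$ is a function on the family of $f$. The marker $m_{v_Q}$ occurs in exactly one $t_f$.

Given signs $s_f\in\{1,-1\}$, define

$$\theta_f=\frac{1+s_ft_f}{|dom(f)|}\quad(f\in F),\qquad \theta_v=\frac1{|dom(v)|}\quad(v\notin F). \tag{2}$$

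These tables are positive, since $|t_f|\leq\frac12$. They are also normalized. Indeed, $t_f$ depends on $f$ through exactly one factor. This factor is $m_f$ or, by (W2), $z_{\{f\},f}$. Both sum to zero over $dom(f)$, the latter by (G1).

Let $C_0\in\mathcal C$ be given by (2) with all signs positive. For each link $w$, fix a member $f_w\in\Phi(w)$. Let the *twisted* CPTs $C_w$ have a negative sign at $f_w$ only.

Let $Z_\gamma$ be the set of links cut by $\gamma$. The *border* of a component of $H-Z_\gamma$ is the set of links outside it that are adjacent to it. Put $N_\gamma(w)=\{w\}$ if $w\in Z_\gamma$. Otherwise, let $N_\gamma(w)$ be the border of the component containing $w$. In both cases $N_\gamma(w)\subseteq Z_\gamma$.

**Lemma 3.** *For every outcome of the gadgets, every term $\gamma$ and all links $w,w'$:*

*(a) If $w$ and $w'$ lie in the same component of $H-Z_\gamma$, then $\gamma(C_w)=\gamma(C_{w'})$.*

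*(b) If some link in $N_\gamma(w)$ is silent for $\gamma$, then $\gamma(C_w)=\gamma(C_0)$.*

*(c) If $\gamma$ labels an input cell and $w\notin Z_\gamma$, then $\gamma(C_w)=\gamma(C_0)$.*

*(d) The query has different values under $C_w$ and $C_0$.*

*Proof.* Substituting (2) in (1) and expanding shows that the value of $\gamma$ is

$$\kappa\sum_{T\subseteq F-Y}c_T\prod_{f\in T}s_f,\qquad\text{where}\quad c_T=\sum_u\prod_{f\in T}t_f(u).$$

Neither $\kappa>0$ nor $c_T$ depends on the signs. Up to the constant $2^{-|T|}$, the sum $c_T$ is a product of one factor for each link and one for each variable in no link. The factor for a link $w$ is

$$\sum_{a\in D_\gamma(w)}\ \prod_{f\in T\cap\Phi(w)}z_{w,f}(a).$$

Suppose $c_T\neq0$. If a link $w$ is silent, then $T$ misses $\Phi(w)$. If $w$ is not cut, then $T$ contains all or none of $\Phi(w)$, by (G1). The sets $\Phi$ of adjacent links intersect. So, for each component $K$ of $H-Z_\gamma$, the set $T$ contains all or none of $\Phi(K)=\bigcup_{w\in K}\Phi(w)$.

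For (a), every such $T$ contains both or neither of $f_w$ and $f_{w'}$.

For (b), it suffices to show that no such $T$ contains $f_w$. If $w$ is cut, then $w$ itself is silent and the claim follows. Otherwise, let $K$ be the component of $w$. A silent link on its border excludes some member of $\Phi(K)$ from $T$, and hence excludes all of $\Phi(K)$.

For (c), let $\gamma$ be an entry of $\theta_v$. It fixes the family of $v$, so it cuts every link whose set $\Phi$ contains $v$. Thus $f_w\neq v$, and $\theta_v$ is the same in $C_w$ and $C_0$.

For (d), the terms $p(q,e)$ and $p(e)$ cut no link. By (W1), only $T=\emptyset$ and $T=F$ can contribute to them. For $p(q,e)$ we have $c_F\neq0$, by (G2) and because all markers evaluate to 1. For $p(e)$ we have $c_F=0$, because $m_{v_Q}$ is summed over its domain. The twist therefore changes $p(q,e)$ and preserves $p(e)$. ∎

## 5 Hiding the Twist

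A *bramble* in a graph is a family of non-empty connected vertex sets, any two of which intersect or are joined by an edge. Seymour and Thomas [19] proved that a graph of treewidth $h$ has a bramble such that every set of at most $h$ vertices is disjoint from some member. Let $h$ be the treewidth of $H$, and fix such a bramble in $H$.

Call a component of $H-Z_\gamma$ *central* if it contains a member of the bramble. There is at most one central component. Define the *target value* of $\gamma$ by

$$\gamma^*=\begin{cases}\gamma(C_w)&\text{if there is a central component and $w$ lies in it,}\\ \gamma(C_0)&\text{if there is no central component.}\end{cases}$$

This is well defined by Lemma 3(a). We say that $C_w$ *matches* a set of terms if $\gamma(C_w)=\gamma^*$ for every term $\gamma$ in the set. No single network need match all terms. We show that the terms of one step can usually be matched.

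Consider slices $\sigma_1,\dots,\sigma_r$ on $J$. All terms in $\sigma_i$ fix the same variables. They therefore share a central component $K_i$, where $K_i=\emptyset$ if there is none, and they share the sets $N_i(w)=N_\gamma(w)$. None of these sets is random.

Call a link *quiet* if it is silent for every term in these slices that cuts it. Otherwise call it *loud*.

Fix orderings of the links and of the bramble. To *scan* a set of links is to go through it in order, stopping at the first quiet link. The scan *succeeds* if it finds one. Algorithm 1 keeps the set $\Lambda$ of loud links met so far, and *aborts* as soon as $|\Lambda|=h+1$.

**Algorithm 1.** Hide$(\sigma_1,\dots,\sigma_r)$

1. For each $i$ with $K_i\neq\emptyset$, scan the border of $K_i$.
2. Let $M$ be the first member of the bramble disjoint from $\Lambda$, and let $w$ be the first link of $M$.
3. For each $i$ with $w\notin K_i$, scan $N_i(w)$.
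4. If every scan in line 3 succeeded, return $w$. Otherwise go to line 2.

Line 2 is always possible, because $|\Lambda|\leq h$ until the algorithm aborts.

**Lemma 4.** *The probability that no $C_w$ matches $\sigma_1\cup\dots\cup\sigma_r$ is at most $|dom(J)|\,(9r^2\rho)^{h+1}$.*

*Proof.* Call one execution of lines 2–4 a *round*. We first show that, at the start of a round, every $i$ with $w\notin K_i$ has two properties:

- (i) $\gamma^*=\gamma(C_0)$ for all $\gamma\in\sigma_i$;
- (ii) $N_i(w)\not\subseteq\Lambda$.

Property (i) holds by definition if $K_i=\emptyset$. It holds by Lemma 3(b) if the scan for $i$ in line 1 succeeded. In the remaining case the border of $K_i$ lies in $\Lambda$, so $M$ avoids that border. But $M$ intersects or is adjacent to a bramble member inside $K_i$, and $M$ is connected. Hence $M\subseteq K_i$, contrary to $w\notin K_i$.

For (ii), suppose $N_i(w)\subseteq\Lambda$. As $w\notin\Lambda$, the terms of $\sigma_i$ do not cut $w$. The connected set $M$ contains $w$ and avoids the border of its component, so $M$ lies in that component. The component is then central, again contrary to $w\notin K_i$.

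Suppose the algorithm returns $w$, and let $\gamma\in\sigma_i$. If $w\in K_i$, then $\gamma(C_w)=\gamma^*$ by definition. Otherwise $N_i(w)$ contains a quiet link, and Lemma 3(b) and (i) give $\gamma(C_w)=\gamma(C_0)=\gamma^*$. Thus $C_w$ matches all the slices.

By (ii), each unsuccessful round enlarges $\Lambda$. The algorithm therefore returns or aborts within $h+1$ rounds, after at most $r(h+2)$ scans. It remains to bound the probability that it aborts.

Record "loud" or "quiet" whenever a link is met for the first time. Each scan meets at most one quiet link. So the record of an aborted run has $h+1$ loud entries, ends with one of them, and has at most $r(h+2)$ quiet entries. Padding with quiet entries shows that the number of such records is at most

$$\binom{h+1+r(h+2)}{h+1}\leq\bigl(3(1+2r)\bigr)^{h+1}\leq(9r)^{h+1},$$

where we used $\binom ab\leq(3a/b)^b$. The algorithm is deterministic given its record. Each possible record therefore names $h+1$ distinct links that must all be loud for it to occur.

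Within one slice, $D_\gamma(w)$ takes at most $|dom(J\cap w)|$ values. By (G3), a link $w$ is loud with probability at most $r\rho\,|dom(J\cap w)|$. The links are disjoint and their gadgets are independent. So $h+1$ given links are all loud with probability at most $|dom(J)|(r\rho)^{h+1}$. Summing over the records proves the lemma. ∎

**Lemma 5.** *Suppose there is a wiring whose link graph has treewidth $h$ and whose links have gadgets of leak $\rho$. Then every $r$-semantic computation that answers the query costs at least $(9r^2\rho)^{-(h+1)}$.*

*Proof.* Suppose the cost is smaller. By Lemma 4 and a union bound over the steps, there is an outcome of the gadgets in which the slices of each step are matched by some $C_w$. The link $w$ may depend on the step. Fix this outcome.

We prove the following for each cell $g$, in the order in which cells are filled:

$$\text{if } C_w \text{ matches } L(g),\text{ then } g(C_w)=g(C_0). \tag{3}$$

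Let $g$ be an input cell with label $\gamma$. Lemma 3(c) and the definition of $\gamma^*$ give $\gamma^*=\gamma(C_0)$, which proves (3).

Now let $g$ be filled by a step whose slices are matched by $C_{w'}$. By (S2) and induction, every cell read by the step has the same value under $C_{w'}$ and $C_0$. Whatever function the step applies, it follows that $g(C_{w'})=g(C_0)$. If $C_w$ matches $L(g)$, then $C_w$ and $C_{w'}$ agree on $L(g)$. By (S1), $g(C_w)=g(C_{w'})$, which proves (3).

Finally, let $g$ hold the answer, and let $C_w$ match the step that fills it. By (3), the query has the same value under $C_w$ and $C_0$. This contradicts Lemma 3(d). ∎

## 6 Lower Bounds

We establish four theorems. The first two use the following gadget for a link consisting of one variable.

**Lemma 6.** *Let $w=\{v\}$ be a link with $|\Phi(w)|=m$, and put $c=m(m+1)/2$. If $|dom(v)|\geq d\geq c$, then $w$ has a gadget of leak $c/d$.*

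*Proof.* Identify $\Phi(w)$ with $\{1,\dots,m\}$. Let $\Omega=\{(j,b):1\leq b\leq j\leq m\}$, so that $|\Omega|=c$. For real numbers $a_{j,b}$ to be chosen, put

$$z_i(j,b)=\begin{cases}b&\text{if } i<j,\\ a_{j,b}&\text{if } i=j,\\ 0&\text{if } i>j.\end{cases}$$

If $S$ has largest element $j$ and size $t$, then $1\leq t\leq j$ and

$$\sum_{\omega\in\Omega}\prod_{i\in S}z_i(\omega)\;=\;\sum_{b=1}^{j}a_{j,b}\,b^{t-1}+\sum_{l=j+1}^{m}\sum_{b=1}^{l}b^{t}. \tag{4}$$

For each $j$, the Vandermonde matrix $(b^{t-1})_{t,b\leq j}$ is invertible. We can therefore choose the $a_{j,b}$ so that (4) equals 1 when $j=t=m$ and equals 0 otherwise. Scale each $z_i$ by a positive constant so that $|z_i|\leq1$.

Embed $\Omega$ in $dom(v)$ by a uniformly random injection, and extend each $z_i$ by zero. A term cuts $w$ exactly when it fixes $v$. Then (G1) and (G2) follow from (4). A given value of $v$ lies in the image of $\Omega$ with probability at most $c/d$, which gives (G3). ∎

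**Theorem 1.** *Consider any graph $B$ and query whose relevant graph $G$ is non-empty and has treewidth $k$. Suppose each variable of $G$ has at least $d$ values and at most $\Delta$ children. Then every $r$-semantic computation that answers the query costs at least*

$$\left(\frac{d}{27\,r^2\Delta^2}\right)^{k+1}.$$

*Proof.* Each variable of $G$ has a child in $A$, so $\Delta\geq1$. The computation has at least one step, so we may assume $d>27r^2\Delta^2$.

Let $K$ be a component of $G$ of treewidth $k$. Take the singletons $\{v\}$ with $v\in K$ as links. Let $\Phi(\{v\})$ consist of $v$ and its children in $A$. Two links are adjacent exactly when their variables share the family of a member of $A$. Hence the link graph is $K$, and (W1) holds.

Any $f\in F-QE$ is equal or adjacent in the moral graph to a vertex of $K$. It therefore lies in $K$, which gives (W2). Condition (W3) holds because $K$ has a neighbour in $Q$.

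Each set $\Phi$ has between 2 and $\Delta+1$ members, and $(\Delta+1)(\Delta+2)/2\leq3\Delta^2$. Lemma 6 supplies gadgets of leak $3\Delta^2/d$, and Lemma 5 gives the bound. ∎

Fix $B$, the query, the domains of $Q$, and $r\geq3$, and give every relevant variable $d$ values. Theorem 1 and Lemma 2 say that the least cost of an $r$-semantic computation is $\Theta(d^{k+1})$. Adding further operations to those of VE cannot lower the exponent.

The theorem also applies to growing networks with constant domains. Fix $r\geq3$, $\Delta$ and a common domain size $d\geq54r^2\Delta^2$. A family of single-variable queries then has $r$-semantic computations of polynomial cost if and only if $k=O(\log n)$.

Recall the triangle network, for which Theorem 1 gives $\Omega(d^3)$ when $r$ is fixed. Its query is the trace of a product of three $d\times d$ matrices, so Strassen's algorithm [21] answers it with $O(d^{2.81})$ arithmetic operations. The bound is thus false for unrestricted arithmetic, and semantics has a real price.

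The limit on the number of children can be removed with a polylogarithmic loss in the exponent. We use a theorem of Chekuri and Chuzhoy [6]: there are constants $\alpha,\beta>0$ such that every graph of treewidth $k\geq2$ has a subgraph of maximum degree at most 3 and treewidth at least $\alpha k/(\log_2k)^\beta$. They state it for a topological minor, whose subdivision is the required subgraph.

**Theorem 2.** *Consider any graph $B$ and query whose relevant graph $G$ has treewidth $k\geq2$. Suppose each variable of $G$ has at least $d\geq252r^2$ values. Then every $r$-semantic computation that answers the query costs at least*

$$\left(\frac{d}{252\,r^2}\right)^{\alpha k/(\log_2k)^\beta}.$$

*Proof.* Let $K$ be a component of $G$ of treewidth $k$. Let $K'$ be a connected subgraph of $K$ with the degree and treewidth just stated. Choose $v_0\in K$ and $f_Q\in A$ such that the family of $f_Q$ contains $v_0$ and a variable of $Q$. Choose a path in $K$ from $K'$ to $v_0$.

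Define $\Phi(\{v\})$ for $v\in K$ as follows.

- Include $v$ and one child of $v$ in $A$.
- For each edge of $K'$ or of the path, choose a member of $A$ whose family contains both ends, and include it for both ends.
- Include $f_Q$ in $\Phi(\{v_0\})$.

Each set has between 2 and 7 members, since $v_0$ is an end of the path.

Keep only the links in the component of the link graph that contains $K'$. This component contains the path, so (W1) and (W3) hold. Suppose $\{v\}$ is kept and $f\in\Phi(\{v\})-QE$. Then $f\in K$ and $f\in\Phi(\{f\})$, so $\{f\}$ is equal or adjacent to $\{v\}$ and is also kept. This gives (W2).

Lemma 6 supplies gadgets of leak $28/d$. The link graph contains $K'$, so Lemma 5 gives the bound. ∎

Theorem 2 says that domains of size $504r^2$ force cost $2^{\Omega(k/\mathrm{polylog}\,k)}$ on every graph. On suitable graphs, binary variables are enough.

Let $\Gamma$ be a connected 3-regular graph, and let $b\geq1$. The network $B(\Gamma,b)$ has $b$ pairs of binary roots for each edge of $\Gamma$. It has one binary leaf for each vertex of $\Gamma$, whose parents are the $6b$ roots on the incident edges. The query is the probability that one chosen leaf equals 1, given that all other leaves equal 1.

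**Theorem 3.** *If $\Gamma$ has treewidth $t$ and $b\geq5\log_2(6r)$, then every $r$-semantic computation that answers this query on $B(\Gamma,b)$ costs at least $2^{t+1}$.*

*Proof.* For each edge of $\Gamma$, take its $2b$ roots as a link $w$, and let $\Phi(w)$ be the two leaves at its ends. Conditions (W1)–(W3) hold, and $H$ is the line graph of $\Gamma$. Replacing each edge by its two ends turns a tree decomposition of $H$ into one of $\Gamma$. Hence $h+1\geq(t+1)/2$.

Independently in each pair of roots, choose one root uniformly as the *selector*, and choose a uniform *key* in $\{0,1\}$. Call the other root the *signal*. Let both functions $z_{w,f}$ equal

$$z=\prod_{\text{pairs of }w}(-1)^{\text{signal}}\cdot\mathbf 1[\text{selector}=\text{key}].$$

Declare that a term cuts $w$ if it fixes at least one root in every pair.

If a term does not cut $w$, then some pair is entirely free, and summing over its signal gives (G1). We have $\sum z^2=2^b$, which gives (G2). If a term cuts $w$, then each pair, independently and with probability at least $1/4$, has its selector fixed to a value other than its key. One such pair makes $w$ silent. The leak is therefore $\rho=(3/4)^b$.

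Since $(3/4)^5<1/4$, we have $\rho\leq1/(36r^2)$. Lemma 5 gives cost at least $4^{h+1}\geq2^{t+1}$. ∎

A family of 3-regular expanders has treewidth linear in the number of vertices [9]. For each fixed $r$, Theorem 3 therefore gives binary networks of bounded degree on which $r$-semantic inference costs $2^{\Omega(n)}$.

So far the steps were fixed before the CPTs were known. For arithmetic on probabilities, this assumption can be dropped outside a set of measure zero. The argument follows the strong completeness results of Meek [17] and Butz et al. [3].

An *$r$-trace* is a finite sequence of steps in which each new cell is a sum of cells read, or the difference, product or quotient of two of them. Each cell is *annotated* with a product of terms and reciprocals of terms, and an input cell is annotated with its own term. The terms in an annotation form the label of the cell, and the steps have scopes satisfying (S2). The trace is *correct at $C$* if, when it is run on $C$, each cell equals the value of its annotation and the last cell filled equals $p(q\mid e)$. Nothing is required for other CPTs.

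**Theorem 4.** *Fix $B$, the domains and the query. There is a set $\mathcal N\subset\mathcal C$ of measure zero such that every $r$-trace that is correct at some $C\in\mathcal C-\mathcal N$ is an $r$-semantic computation answering the query. Its cost therefore satisfies Theorems 1–3 whenever their hypotheses hold.*

*Proof.* Omitting one entry from each CPT row identifies $\mathcal C$ with an open subset of a Euclidean space. Every annotation is a rational function that is positive on $\mathcal C$.

Correctness at $C$ implies a finite list of equations at $C$. For each cell filled by a step, one equation says that its annotation results from applying its operation to the annotations of its operands. One more says that the last annotation equals the query. Each equation has the form $R(C)=0$, where $R$ is a rational function defined throughout $\mathcal C$.

Only countably many functions $R$ arise over all traces. Let $\mathcal N$ be the union of the zero sets of those that are not identically zero. Then $\mathcal N$ has measure zero.

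If a trace is correct at some $C\notin\mathcal N$, all its equations hold identically. By induction, each cell equals its annotation throughout $\mathcal C$, and no division by zero occurs. Thus (S1) holds and the trace answers the query. ∎

Theorem 4 allows an algorithm to examine the CPTs without charge and then choose its arithmetic. For almost all CPTs, the same lower bounds apply.

## 7 Conclusion

Butz et al. [3] used d-separation to describe the meaning of the tables built during inference. We have shown that preserving meaning also governs cost. The main result (Theorem 1) is that, on every fixed graph and for fixed $r$, no $r$-semantic computation improves on the exponent $k+1$ of VE in the domain size, whatever operations it uses.

The bounds do not apply to unrestricted algorithms. They also leave three cases open: arbitrary graphs with very small domains, probabilities of general events at unit cost, and computations tailored to CPTs in the exceptional set of Theorem 4.

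## References

1. Atserias, A., Bulatov, A., Dalmau, V.: On the Power of k-Consistency. In: ICALP 2007. LNCS, vol. 4596, pp. 279–290. Springer (2007)
2. Atserias, A., Lauria, M., Nordström, J.: Narrow Proofs May Be Maximally Long. ACM Trans. Comput. Log. 17(3) (2016)
3. Butz, C.J., Yan, W., Madsen, A.L.: d-Separation: Strong Completeness of Semantics in Bayesian Network Inference. In: Canadian AI 2013. LNAI, vol. 7884, pp. 13–24. Springer (2013)
4. Cai, J., Fürer, M., Immerman, N.: An Optimal Lower Bound on the Number of Variables for Graph Identification. Combinatorica 12(4), 389–410 (1992)
5. Chandrasekaran, V., Srebro, N., Harsha, P.: Complexity of Inference in Graphical Models. In: 24th Conference on Uncertainty in Artificial Intelligence (2008). arXiv:1206.3240
6. Chekuri, C., Chuzhoy, J.: Degree-3 Treewidth Sparsifiers. In: ACM-SIAM Symposium on Discrete Algorithms (2015). arXiv:1410.1016, Theorem 1.1
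7. Dwivedi, P., Pago, B., Seppelt, T.: Lower Bounds in Algebraic Complexity via Symmetry and Homomorphism Polynomials. arXiv:2601.09343 (2026)
8. Fomin, S., Grigoriev, D., Koshevoy, G.: Subtraction-Free Complexity, Cluster Transformations, and Spanning Trees. Found. Comput. Math. 16, 1–31 (2016)
9. Grohe, M., Marx, D.: On Tree Width, Bramble Size, and Expansion. J. Comb. Theory B 99(1), 218–228 (2009)
10. Jensen, F.V., Lauritzen, S.L., Olesen, K.G.: Bayesian Updating in Causal Probabilistic Networks by Local Computations. Comput. Stat. Q. 4, 269–282 (1990)
11. Jerrum, M., Snir, M.: Some Exact Complexity Results for Straight-Line Computations over Semirings. J. ACM 29(3), 874–897 (1982)
12. Koller, D., Friedman, N.: Probabilistic Graphical Models: Principles and Techniques. MIT Press (2009)
13. Komarath, B., Pandey, A., Rahul, C.S.: Graph Homomorphism Polynomials: Algorithms and Complexity. arXiv:2011.04778 (2020)
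14. Kwisthout, J., Bodlaender, H.L., van der Gaag, L.C.: The Necessity of Bounded Treewidth for Efficient Inference in Bayesian Networks. In: 19th European Conference on Artificial Intelligence, pp. 237–242 (2010)
15. Lauritzen, S.L., Dawid, A.P., Larsen, B.N., Leimer, H.-G.: Independence Properties of Directed Markov Fields. Networks 20(5), 491–505 (1990)
16. Marx, D.: Can You Beat Treewidth? Theory Comput. 6, 85–112 (2010)
17. Meek, C.: Strong Completeness and Faithfulness in Bayesian Networks. In: 11th Conference on Uncertainty in Artificial Intelligence, pp. 411–418 (1995)
18. Pearl, J.: Causality: Models, Reasoning, and Inference, 2nd edn. Cambridge University Press (2009)
19. Seymour, P.D., Thomas, R.: Graph Searching and a Min-Max Theorem for Tree-Width. J. Comb. Theory B 58(1), 22–33 (1993)
20. Shachter, R.D.: Evaluating Influence Diagrams. Oper. Res. 34(6), 871–882 (1986)
21. Strassen, V.: Gaussian Elimination Is Not Optimal. Numer. Math. 13, 354–356 (1969)
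22. Tian, J., Pearl, J.: A General Identification Condition for Causal Effects. In: 18th National Conference on Artificial Intelligence, pp. 567–573 (2002)
23. Tseitin, G.S.: On the Complexity of Derivation in Propositional Calculus. In: Studies in Constructive Mathematics and Mathematical Logic, Part II, pp. 115–125 (1970)
24. Valiant, L.G.: Negation Can Be Exponentially Powerful. Theor. Comput. Sci. 12, 303–314 (1980)
25. Zhang, N.L., Poole, D.: A Simple Approach to Bayesian Network Computations. In: Canadian Conference on Artificial Intelligence, pp. 171–178 (1994)
26. A Tractable Circuit Map for Join Queries. arXiv:2612.46474
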